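# Chi-square approximation of order 1/n for extrinsic means on size-and-reflection-shape manifolds of dimension at least five

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62E20; secondary 62H35, 60F05, 62G09

**Keywords:** Size-and-reflection-shape; Extrinsic means; Wald statistic; Rate of convergence; Cramér's condition; Geometry of numbers; Nonparametric bootstrap

## Abstract

The Wald statistic for the extrinsic mean size-and-reflection-shape of $k$-ads in $\mathbb R^p$ is known to have a chi-square limit if the distribution is nonfocal and its extrinsic covariance matrix is nonsingular. Under these conditions the Kolmogorov distance to the limit is shown to be $O(1/n)$, provided that the embedded observation has a finite fourth moment and the manifold has dimension at least five. The dimension condition holds for all $k>p\ge3$. Cramér's condition is not assumed, so the landmarks may be discrete. With a finite eighth moment, the same rate holds for the studentized statistic and its bootstrap distribution. The order $1/n$ cannot be improved in general, and it fails for planar triangles. The proof gives a general bound for squared norms of smooth functions of a sample mean. This also covers Hotelling's statistic in dimension at least five, under eight moments and a nonsingular covariance, and the multinomial likelihood ratio statistic with at least six cells.

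## 1. Introduction

The subject of this article is the accuracy of large sample confidence regions for the mean form of a landmark configuration. An observation is a $k$-ad, that is, a list of $k>p$ labeled points affinely spanning $\mathbb R^p$. Its orbit under the Euclidean isometries is its *size-and-reflection-shape*. These orbits form a manifold $SR\Sigma^k_{p,0}$ of dimension

$$d=kp-\tfrac12p(p+1). \tag{1}$$

Bandulasiri, Bhattacharya and Patrangenaru [1] embedded this manifold in a space of symmetric matrices and computed the corresponding extrinsic mean. Their Theorem 6.1 concerns a nonfocal distribution $Q$, one whose extrinsic mean is unique. It states that the extrinsic sample mean is asymptotically normal. If the limiting covariance matrix $\Sigma_E$ is nonsingular, the associated Wald statistic $T_n$ then satisfies

$$D_n(Q):=\sup_t|P(T_n\le t)-P(\chi^2_d\le t)|\longrightarrow0. \tag{2}$$

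Studentized and bootstrap procedures are given by Bhattacharya and Patrangenaru [2] for general manifolds, and by Preston and Wood [3] for landmark data. Recent work extends the validity of such inference to nonunique means [4] and to estimated base points [5]. In the Euclidean case, Wang and Zhou [6] characterize the laws for which Hotelling's statistic has a chi-square limit.

The speed of convergence is a separate question. Edgeworth expansions [7,8] give the order $1/n$ under Cramér's condition, and the higher order bootstrap results of [2] assume an absolutely continuous component. These hypotheses exclude landmarks recorded on a pixel grid, and they exclude every empirical distribution. General Berry–Esseen bounds for nonlinear statistics, such as [9], need no smoothness of the law but are of order $n^{-1/2}$.

More is known for statistics that are *exactly quadratic* in a sample mean. Esseen [10] obtained the order $n^{-d/(d+1)}$. Under a fourth moment, the order $1/n$ was proved by Bentkus and Götze [11] for $d\ge9$ and by Götze and Zaitsev [12] for $d\ge5$. The last result applies to $T_n$ when $k=p+1\ge4$, since the manifold is then flat. Curvature or studentization adds a cubic term of order $n^{-1/2}$, which cannot be discarded at accuracy $1/n$. This difficulty is familiar for the multinomial likelihood ratio statistic. There, Ulyanov and Zubov [13] obtained the order $n^{-1+\varepsilon}$, with an $\varepsilon>0$ determined by the number of cells. The order $1/n$ has been reached for smooth test functions [14] and, up to logarithms, after randomizing the statistic [15].

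The main result here, Theorem 6.1, strengthens (2) to

$$D_n(Q)\le C/n \tag{3}$$

whenever $d\ge5$ and the embedded observation has a finite fourth moment. The studentized statistic obeys the same bound under an eighth moment. The constant depends on $Q$, $k$ and $p$. Proposition 6.1 shows that the order is optimal, and that for $p\ge2$ the one case left out, $(p,k)=(2,3)$, is a true exception. The bound (3) follows from Theorem 5.1 on smooth functions of a sample mean. To the author's knowledge, that theorem is the first bound of order $1/n$ for this class of nonlinear statistics that needs no smoothness of the law.

The proof covers the boundary of the acceptance region by thin plates whose size depends on the Fourier frequency. On each plate the cubic term is absorbed into a smooth amplitude. Local approximation of this kind is a standard device in lattice point theory [16]. The symmetrization and discretization steps follow the ideas of [11], and the passage to a space of lattices follows [12]. A plate is much thinner in one direction than in the others, so a lattice average with two different dilation rates is required. It is proved by the method of Eskin, Margulis and Mozes [17], which was sharpened for equal rates by Buterus, Götze, Hille and Margulis [18]. The new ingredients are this two-rate estimate and its combination with the plate decomposition, which loses neither a dimension nor a logarithm.

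Section 2 defines the statistics. Section 3 contains the lattice estimate, Section 4 the estimate for one plate, and Section 5 the general theorem. Section 6 returns to size-and-reflection-shapes, and Section 7 gives further applications. An auxiliary expansion is proved in the Appendix.

## 2. Extrinsic means and their Wald statistics

Write a $k$-ad as a $p\times k$ matrix $\mathbf x$. Let $H$ be a $(k-1)\times k$ matrix with orthonormal rows orthogonal to $(1,\dots,1)$. The Schoenberg embedding used in [1] is

$$\psi([\mathbf x]_{RS})=H\mathbf x^T\mathbf xH^T. \tag{4}$$

Its range $\mathcal M$ consists of the positive semidefinite matrices of rank $p$ in $S(k-1,\mathbb R)$, the space of symmetric matrices with the trace inner product.

Let $Y,Y_1,Y_2,\dots$ be independent with law $Q$, and put $W=\psi(Y)$ and $W_i=\psi(Y_i)$. Let $\mu$ and $\Sigma$ be the mean and covariance operator of $W$. Denote the eigenvalues of $\mu$ by $\lambda_1\ge\dots\ge\lambda_{k-1}$, and set $\lambda_k=0$. By [1, Theorem 5.1], $Q$ is nonfocal exactly when $\lambda_p>\lambda_{p+1}$, and the projection $P_\psi$ onto $\mathcal M$ retains the $p$ largest eigenvalues. Thus, for $x$ near $\mu$,

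$$P_\psi(x)=\frac1{2\pi i}\oint z(zI-x)^{-1}\,dz, \tag{5}$$

where a fixed contour encloses only $\lambda_1,\dots,\lambda_p$. In particular, $P_\psi$ is smooth near $\mu$.

The embedded extrinsic mean is $P_\psi(\mu)$ and its estimator is $P_\psi(\bar W)$. Let $\tan_x$ give the coordinates of the tangential component of a matrix in an orthonormal frame at $P_\psi(x)$, chosen smoothly near $\mu$. Put

$$A_x=\tan_x\circ\, d_xP_\psi,\qquad \Sigma_E=A_\mu\Sigma A_\mu^T,\qquad \hat\Sigma_E=A_{\bar W}\hat\Sigma A_{\bar W}^T,$$

where $\hat\Sigma$ is the covariance operator of the empirical distribution. The statistic in (2) is

$$T_n=n\,\xi_n^T\Sigma_E^{-1}\xi_n,\qquad \xi_n=\tan_\mu\big(P_\psi(\bar W)-P_\psi(\mu)\big). \tag{6}$$

Its studentized version is

$$\hat T_n=n\,\hat\xi_n^T\hat\Sigma_E^{-1}\hat\xi_n,\qquad \hat\xi_n=\tan_{\bar W}\big(P_\psi(\bar W)-P_\psi(\mu)\big). \tag{7}$$

Neither depends on the choice of frame. When a projection is not unique or an inverse does not exist, any measurable convention that keeps the statistics nonnegative may be used.

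## 3. Averages of lattices under unequal dilations

On $\mathbb R^2$ define

$$a_r(x,y)=(x/r,\,ry),\qquad u_s(x,y)=(x,\,y+sx),\qquad\text{so that}\quad a_ru_s=u_{r^2s}a_r. \tag{8}$$

Regard $\mathbb R^{10}$ as a sum of five planes. Let $u_s$ act on all five. Let $a_{r,r'}$ act as $a_r$ on the first four and as $a_{r'}$ on the fifth.

If $\Delta$ is a sublattice of a lattice $\Lambda\subset\mathbb R^{10}$, with basis $v_1,\dots,v_i$, write $|\Delta|=|v_1\wedge\dots\wedge v_i|$. Set

$$\alpha_0=1,\qquad \alpha_i(\Lambda)=\max_{\operatorname{rank}\Delta=i}|\Delta|^{-1},\qquad \alpha=\max_{0\le i\le10}\alpha_i.$$

Two standard facts are needed (see [17, Sections 3 and 5]). First, the ball of radius $r\ge1$ about the origin contains at most $Cr^{10}\alpha(\Lambda)$ lattice points. Hence, for $c>0$,

$$\sum_{v\in\Lambda}e^{-c|v|^2}\le C(c)\,\alpha(\Lambda). \tag{9}$$

Second, $|\Delta\cap\Delta'|\,|\Delta+\Delta'|\le|\Delta|\,|\Delta'|$. Hence distinct primitive sublattices of the same rank $i$ satisfy

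$$(|\Delta|\,|\Delta'|)^{-1}\le\alpha_{i-j}(\Lambda)\,\alpha_{i+j}(\Lambda)\quad\text{for some }1\le j\le\min(i,10-i). \tag{10}$$

The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means that this holds in both directions.

**Lemma 3.1.** *Let $SL(2,\mathbb R)$ act in the standard way on the first $h\in\{4,5\}$ planes and trivially on the rest. For $r\ge1$ and $0\ne v\in\bigwedge^i\mathbb R^{10}$,*

$$\int_0^1|a_ru_sv|^{-1/2}\,ds\lesssim\begin{cases}r^{1/2}|v|^{-1/2}&\text{if }i=h=5,\\ |v|^{-1/2}&\text{otherwise.}\end{cases}$$

**Proof.** Let $z=(x,y)$ be a unit vector in $\mathbb C^2$ and let $0\le s\le1$. If $|x|\le1/4$, then $|a_ru_sz|\ge1/2$. Otherwise

$$|a_ru_sz|^2\ge\tfrac1{16}\big(r^{-2}+r^2(s+\operatorname{Re}(y/x))^2\big).$$

In both cases $\int_0^1|a_ru_sz|^{-2}ds\lesssim1$ and $|a_ru_sz|\gtrsim1/r$. Therefore $\int_0^1|a_ru_sz|^{-w/2}ds$ is $O(1)$ for $0\le w\le4$, and $O(r^{1/2})$ for $w=5$.

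Every element of $\operatorname{Sym}^w\mathbb R^2$, $w\ge1$, is a product of $w$ vectors of $\mathbb C^2$. By compactness, the norm of such a product is comparable to the product of the norms. Hölder's inequality now gives the first bound of the lemma on $\operatorname{Sym}^5$, and the second on $\operatorname{Sym}^w$ for $w\le4$. The case $w=0$ is trivial.

The eigenvalues of $a_r$ show that $\bigwedge^i\mathbb R^{10}$ is a direct sum of spaces $\operatorname{Sym}^w$ with $w\le\min(i,10-i,h)$. Apply the preceding bounds to a component of $v$ with norm comparable to $|v|$. ∎

**Proposition 3.1.** *If $\alpha(\Lambda)\le K$ and $L\ge1$, then*

$$\int_0^1\alpha(a_{L^2,L}u_s\Lambda)^{1/2}\,ds\le C(K)L^{1/2}.$$

**Proof.** A bounded linear map with bounded inverse changes each $\alpha_i$ by a bounded factor. So we may take $L=2^J$ with $J$ an integer.

Let $s$ be uniform on $[0,1)$, and let $s_t$ be its truncation to $t$ digits in base four. For integers $0\le t\le2J$, let $g_t$ act as $a_{2^t}u_{s_t}$ on the first four planes and as $a_{2^{t\wedge J}}u_{s_{t\wedge J}}$ on the fifth. By (8), $g_{2J}$ and $a_{L^2,L}u_s$ differ by a left factor that is bounded together with its inverse. The same is true of $g_t$ and $g_{t-1}$.

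For $t\le T$, the matrix $g_Tg_t^{-1}$ depends only on the digits $t+1,\dots,T$. If $T\le J$, it acts on five planes as $a_{2^{T-t}}u_{s'}$, up to such a left factor, where $s'=4^t(s-s_t)$ is uniform. If $t\ge J$, the same holds with four planes. Put

$$\kappa_5(t)=2^{(t\wedge J)/2},\qquad \kappa_i(t)=1\quad(i\ne5).$$

Lemma 3.1, applied twice if $t<J<T$, gives

$$E|g_Tg_t^{-1}v|^{-1/2}\lesssim\frac{\kappa_i(T)}{\kappa_i(t)}|v|^{-1/2},\qquad 0\ne v\in\textstyle\bigwedge^i\mathbb R^{10}. \tag{11}$$

Fix $1\le i\le9$. As a function of the first $t$ digits, choose a primitive sublattice $\Delta_t\subset\Lambda$ of rank $i$ minimizing $|g_t\Delta_t|$. Considering the first $t$ with $\Delta_t=\Delta_T$, we get

$$\alpha_i(g_T\Lambda)^{1/2}\le|g_T\Delta_0|^{-1/2}+\sum_{t=1}^T\mathbf 1\{\Delta_t\ne\Delta_{t-1}\}\,|g_T\Delta_t|^{-1/2}.$$

Minimality at time $t-1$ gives $|g_t\Delta_{t-1}|\lesssim|g_t\Delta_t|$. On the event $\Delta_t\ne\Delta_{t-1}$, (10) therefore yields

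$$|g_t\Delta_t|^{-2}\lesssim\max_j\alpha_{i-j}(g_t\Lambda)\,\alpha_{i+j}(g_t\Lambda).$$

Let $f_i(t)=E\alpha_i(g_t\Lambda)^{1/2}$. Condition on the first $t$ digits, and use (11) and the Cauchy–Schwarz inequality. The result is

$$\frac{f_i(T)}{\kappa_i(T)}\lesssim1+\sum_{t=1}^T\frac1{\kappa_i(t)}\max_{1\le j\le\min(i,10-i)}\sqrt{f_{i-j}(t)f_{i+j}(t)}. \tag{12}$$

Put $F_i(T)=\max\{1,f_i(0),\dots,f_i(T)\}$ and $x_i=\log F_i(T)$. Then $x_0=0$ and $x_{10}\lesssim1$. For $i\notin\{0,5,10\}$, (12) gives

$$x_i\le b+\max_j\tfrac12(x_{i-j}+x_{i+j}),\qquad b=\log\big(C(T+1)\big)>0.$$

Define $y_i=x_i-\frac15\min(i,10-i)\,x_5-2b\,i(10-i)$. By concavity, for each such $i$ there is a $j$ with $\frac12(y_{i-j}+y_{i+j})\ge y_i+b$. So the maximum of $y_i$ is attained at $0$, $5$ or $10$, where it is bounded above by a constant. It follows that

$$F_i(T)\lesssim(T+1)^{50}F_5(T)^{4/5}\qquad(i\ne5). \tag{13}$$

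Finally let $F=\max_{t\le2J}F_5(t)/\kappa_5(t)$, which is finite. Note that $\kappa_5$ is nondecreasing, and that $\kappa_5(t)\ge2^{t/4}$ for $t\le2J$. Inserting (13) into (12) with $i=5$ gives

$$F\lesssim1+F^{4/5}\sum_{t\ge1}(t+1)^{50}2^{-t/20}.$$

Hence $F\lesssim1$, so $F_5(2J)\lesssim L^{1/2}$. By (13), the same bound holds for every $F_i(2J)$. ∎

## 4. Oscillatory expectations on thin plates

### 4.1. Assumptions and reductions

Let $5\le d\le m$. Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^m$, with law $\nu$ and covariance $\Sigma_X$. Let $G:\mathbb R^m\to\mathbb R^d$ be a Borel function that is smooth on $\{|x|<1/K\}$, with derivatives of order $j$ bounded there by $K_j$. With $A=d_0G$, assume

$$EX=0,\quad E|X|^4\le K,\quad \Sigma_X\ge K^{-1}I,\quad G(0)=0,\quad AA^T\ge K^{-1}I. \tag{14}$$

In Sections 4 and 5 and in the Appendix, constants depend only on $m$, $K$ and $(K_j)$, and $n$ is assumed to exceed such a constant. Write

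$$R=\sqrt n,\qquad S=X_1+\dots+X_n,\qquad e(y)=e^{2\pi iy},\qquad \hat\nu(\eta)=\int e(\eta\cdot x)\,\nu(dx).$$

After a linear change of coordinates, bounded with bounded inverse, $A$ is the projection $\Pi$ onto $\mathbb R^d=\mathbb R^d\times\{0\}$. Fix a smooth cutoff $0\le\chi\le1$, equal to one on $|x|\le1$ and to zero on $|x|\ge2$. Put

$$\Theta(x)=x+\chi(x/\delta)\big(G(x)-\Pi x\big),\qquad \Phi(x)=n^2|\Pi\Theta(x/n)|^2. \tag{15}$$

For a small constant $\delta$ we have $\|d\Theta-I\|\le1/2$. Thus $\Theta$ is a diffeomorphism, and all derivatives of positive order of $\Theta$ and $\Theta^{-1}$ are bounded. Moreover $\Phi(S)=n^2|G(\bar X)|^2$ unless $|\bar X|>\delta$, an event of probability $O(1/n)$.

The function $|\Pi\Theta(x)|^2-|\Pi x|^2$ is smooth, compactly supported and $O(|x|^3)$. Therefore

$$|\nabla^j(\Phi(x)-|\Pi x|^2)|\lesssim\frac{|x|^{3-j}}n\quad(0\le j\le3),\qquad |\nabla^j\Phi|\lesssim_j n^{2-j}\quad(j\ge2). \tag{16}$$

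Let $\mathcal E=\{\max_{i\le n}|X_i|\le R\}$, so that $P(\mathcal E^c)\lesssim1/n$. For $|b|\le1$ define the probability measure

$$\nu_b(dx)=c_b^{-1}e^{b\cdot x/R}\,\mathbf 1\{|x|\le R\}\,\nu(dx),$$

and let $E_b$ refer to sampling from it. Taylor's formula and $EX=0$ give $c_b=1+O(1/n)$. Hence

$$E[f(S);\mathcal E]=c_b^n\,E_b[f(S)e^{-b\cdot S/R}],\qquad c_b^n\lesssim1. \tag{17}$$

Taking for $b$ the signed coordinate vectors gives

$$P(|S|>uR,\ \mathcal E)\lesssim e^{-u/\sqrt m}. \tag{18}$$

For an $m\times m$ matrix $Z$ and $R_0=c_0R$, define a positive symmetric measure $\gamma_Z$, whose transform is found by Poisson summation:

$$\gamma_Z=R_0^{-m}\sum_{x\in\mathbb Z^m}e^{-\pi|x|^2/R_0^2}\,\delta_{Zx},\qquad \hat\gamma_Z(\eta)=\sum_{z\in\mathbb Z^m}e^{-\pi R_0^2|Z^T\eta-z|^2}. \tag{19}$$

**Lemma 4.1.** *There are constants $\beta,c_0>0$ with the following property. For every orthogonal matrix $O$ there is a random matrix $Z$ with $\|Z-\beta O\|\le\beta/100$ and*

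$$|\hat\nu_b(\eta)|^{n/6}\le E\,\hat\gamma_Z(\eta)^{1/2}\qquad(\eta\in\mathbb R^m,\ |b|\le1).$$

**Proof.** Let $V=\sum_{i=1}^l(X_i-X_{l+i})$ and $\beta=\sqrt l$. By the multivariate Berry–Esseen theorem [19], there are constants $l$ and $c_1>0$ such that, for every unit vector $v$,

$$P\big(|V/\beta-v|\le1/(100\sqrt m)\big)\ge2c_1.$$

For large $n$, this probability is still at least $c_1$ if we also require $|X_i|\le R$ for $i\le2l$. Take for $v$ the $j$th column of $O$, and let the $j$th column $z_j$ of $Z$ have the law of $V$ conditioned on both requirements.

On $|x|\le R$ we have $d\nu_b/d\nu\ge e^{-2}$. So, for each $j$,

$$1-|\hat\nu_b(\eta)|^{2l}=E_b[1-\cos(2\pi\eta\cdot V)]\ge8e^{-4l}c_1\,E\operatorname{dist}(\eta\cdot z_j,\mathbb Z)^2.$$

Averaging over $j$ gives $|\hat\nu_b(\eta)|\le\exp(-c_2E\operatorname{dist}(Z^T\eta,\mathbb Z^m)^2)$. Now use Jensen's inequality and (19), with $\pi c_0^2=c_2/3$. ∎

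### 4.2. The estimate for one plate

For $0<\theta\le1$ set

$$L=\max\{1,(R\theta)^{1/3}\},\qquad \rho=R/L,\qquad \sigma=R/L^2. \tag{20}$$

Then $1\le\sigma\le\rho\le R$, $\rho\ge R^{2/3}$, $\rho^2=R\sigma$ and $\theta\rho^3\le n$.

Let $O$ be an orthogonal matrix whose first five columns lie in $\mathbb R^d$, and denote its fifth column by $\mathbf n$. Put

$$D=O\operatorname{diag}(\rho,\rho,\rho,\rho,\sigma,\rho,\dots,\rho).$$

A *plate function* with center $c$ and normal $\mathbf n$ is a function $w(x)=w_0(D^{-1}(x-c))$, where the radius of the support of $w_0$ and its derivatives of each order are bounded by fixed constants.

**Proposition 4.1.** *Let $w$ be a plate function with $|c|\le R\log^2n$, and let $I(\tau)=E[w(S)e(\tau\Phi(S));\mathcal E]$. Then*

$$\frac1\theta\int_{\theta/2\le|\tau|\le2\theta}|I(\tau)|\,d\tau\lesssim e^{-|c|/R}L^{1-m}\Big(\frac{\theta^{1/2}}n+(n\theta)^{-5/2}\Big). \tag{21}$$

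**Proof.** *Step 1: a quadratic phase.* Choose a unit vector $b$ with $b\cdot c=|c|$. Let $\Phi_2$ be the quadratic Taylor polynomial of $\Phi$ at $c$. By (16), its Hessian is $M=2\Pi+O(R^{-1}\log^2n)$. Put

$$a(y)=w_0(y)\,e^{-b\cdot Dy/R}\,e\big(\tau(\Phi-\Phi_2)(c+Dy)\big).$$

By (16) and $\theta\rho^3\le n$, the derivatives of $a$ of each order are bounded. So $\|\hat a\|_1\lesssim1$. By (17),

$$|I(\tau)|\lesssim e^{-|c|/R}|I_1|,\qquad I_1=E_b\big[a(D^{-1}(S-c))\,e(\tau\Phi_2(S))\big].$$

*Step 2: symmetrization.* In this step the summands have law $\nu_b$. Write $S=U+V$ as a sum of two independent blocks of at least $n/3$ summands each. Let $V'$ be an independent copy of $V$, put $\tilde V=V-V'$, and denote characteristic functions by $\varphi$.

For $j\in\mathbb Z^m$ let

$$B_j=D(j+[0,1)^m),\qquad B_j'=\{v:|D^{-1}(v-c)+j|\le C\}.$$

For a suitable constant $C$, if $U\in B_j$ and the amplitude in $I_1$ is nonzero, then $V\in B'_j$. Insert these indicators, and then write $a$ as a Fourier integral. Apart from the term $U\cdot MV$, the phase is a function of $U$ plus a function of $V$. Therefore

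$$|I_1|\lesssim\sup_{|f_1|=|f_2|=1}\sum_j\big|E[\mathbf 1_{B_j}(U)\mathbf 1_{B_j'}(V)f_1(U)f_2(V)\,e(\tau U\cdot MV)]\big|.$$

Let $g(x)=\exp(-\pi|D^{-1}x|^2)$. Then $\hat g>0$ and $\mathbf 1_{B_j}(u)\lesssim g(u-Dj)$. By Cauchy–Schwarz in $U$, the square of the $j$th term is at most a constant times

$$P(U\in B_j)\,E\big[\mathbf 1_{B_j'}(V)\mathbf 1_{B_j'}(V')\,(\hat g*|\varphi_U|)(\tau M\tilde V)\big].$$

For a function $f\ge0$ and a finite positive symmetric measure $\omega$, define

$$[f,\omega]=\int g(v)\,(\hat g*f)(\tau Mv)\,\omega(dv).$$

Since $\sum_j\mathbf 1_{B_j'}(v)\mathbf 1_{B_j'}(v')\lesssim g(v-v')$, Cauchy–Schwarz in $j$ gives $|I_1|^2\lesssim[\,|\varphi_U|,\mathcal L(\tilde V)]$.

The bracket is the integral of $f$ against a positive measure. For measures with nonnegative transforms it also satisfies

$$[\hat\omega_1,\omega_2]=\iint g(u)g(v)\,e(\tau u\cdot Mv)\,\omega_1(du)\,\omega_2(dv)=[\hat\omega_2,\omega_1].$$

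By Lemma 4.1, both $|\varphi_U|^{1/2}$ and $\varphi_{\tilde V}^{1/2}$ are at most $E\hat\gamma_Z^{1/2}$. Let $Z'$ be an independent copy of $Z$. Two applications of Minkowski's integral inequality yield

$$|I_1|\lesssim E[\hat\gamma_Z,\mathcal L(\tilde V)]^{1/2}=E[\varphi_{\tilde V},\gamma_Z]^{1/2}\le E[\hat\gamma_{Z'},\gamma_Z]^{1/2}. \tag{22}$$

Here the square roots are inside the expectations over $Z$ and $Z'$, and the law of these matrices does not depend on $\tau$.

*Step 3: a lattice in $\mathbb R^{10}$.* Fix $Z$ and $Z'$. Then

$$[\hat\gamma_{Z'},\gamma_Z]=R_0^{-2m}\sum_{x,x'\in\mathbb Z^m}e^{-\pi q(x)-\pi q'(x')}\,e(\tau Zx\cdot MZ'x'), \tag{23}$$

where $q(x)=|x|^2/R_0^2+|D^{-1}Zx|^2$, and $q'$ is defined likewise with $Z'$.

Let $q_1,q_1'$ be the restrictions of these forms to the first five coordinates. Let $\ell,\ell'\in\mathbb R^5$ consist of the first five coordinates of $Z^T\mathbf n$ and $Z'^T\mathbf n$. Let $B$ be the upper left $5\times5$ block of $Z^TMZ'$. Then

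$$q_1(y)\asymp\frac{|y|^2}{\rho^2}+\frac{(\ell\cdot y)^2}{\sigma^2},\qquad q_1'(y)\asymp\frac{|y|^2}{\rho^2}+\frac{(\ell'\cdot y)^2}{\sigma^2}. \tag{24}$$

Both $\ell/\beta$ and $\ell'/\beta$ lie within $0.01$ of the fifth coordinate vector, and $\|B/(2\beta^2)-I\|\le0.03$. In particular, $\ell'\cdot B^{-1}\ell\ge1/4$ and $(\det q_1)^{-1/2}\asymp\rho^4\sigma$.

Fix the last $m-5$ coordinates of $x$ and $x'$ in (23), and complete the squares in the first five. Since $q(x),q'(x)\gtrsim|x|^2/\rho^2$, the Gaussian factors left over have total sum $O(\rho^{2(m-5)})$ over the fixed coordinates.

In the inner sum, apply Poisson summation to the first five coordinates of $x$ and take absolute values. This gives $(\det q_1)^{-1/2}$ times a Gaussian sum over a translate of the lattice $\{(v,\tau Bv+z):v,z\in\mathbb Z^5\}$. A Gaussian has a positive Fourier transform, so this sum is largest for the untranslated lattice. With $q_1^*$ denoting the form dual to $q_1$, the inner sum is thus at most a constant times

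$$\rho^4\sigma\sum_{v,z\in\mathbb Z^5}\exp\big(-\pi q_1'(v)-\pi q_1^*(\tau Bv+z)\big). \tag{25}$$

Let $N$ be the matrix whose first four columns are an orthonormal basis of $\ell'^\perp$ and whose fifth column is $B^{-1}\ell$. Both $N$ and $N^{-1}$ are bounded, and the fifth column of $BN$ is $\ell$. By (24), both $q_1'(Nx)$ and $q_1((BN)^{-T}x)$ are comparable to

$$\rho^{-2}(x_1^2+\dots+x_4^2)+\sigma^{-2}x_5^2.$$

By duality, $q_1^*(BNy)\asymp\rho^2(y_1^2+\dots+y_4^2)+\sigma^2y_5^2$. With $v=Nx$ and $z=BNy$, we obtain

$$q_1'(v)+q_1^*(\tau Bv+z)\asymp|a_{\rho,\sigma}u_\tau(x,y)|^2,$$

where the five planes have coordinates $(x_j,y_j)$. Let $\Lambda=N^{-1}\mathbb Z^5\times(BN)^{-1}\mathbb Z^5$, which does not depend on $\tau$. From (9) and (22)–(25),

$$|I_1|\lesssim L^{-m}\rho^{-3}\sigma^{1/2}\,E\big[\alpha(a_{\rho,\sigma}u_\tau\Lambda)^{1/2}\big]. \tag{26}$$

*Step 4: averaging.* For $\theta/2\le|\tau|\le2\theta$ put

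$$\Lambda_\tau=a_{1/\theta,1/\theta}\,u_\tau\Lambda=\{(\theta x,(y+\tau x)/\theta):(x,y)\in\Lambda\}.$$

Its nonzero vectors have length $\gtrsim1$. Indeed, if $y=0$, the second component has length at least $|x|/2\gtrsim1$. If $y\ne0$, then $1\lesssim|y|\le|y+\tau x|/\theta+2|\theta x|$. Minkowski's convex body theorem, applied to each sublattice, gives $\alpha(\Lambda_\tau)\lesssim1$.

If $R\theta\le1$, then $L=1$ and $\rho=\sigma=R$. In this case

$$\alpha(a_{R,R}u_\tau\Lambda)=\alpha(a_{R\theta,R\theta}\Lambda_\tau)\lesssim(R\theta)^{-5},$$

so (26) is $O((n\theta)^{-5/2})$.

If $R\theta>1$, then $\rho\theta=L^2$ and $\sigma\theta=L$. Cover the range of $\tau$ by $O(1/\theta)$ intervals $[\tau_0,\tau_0+\theta^2]$ with $\tau_0$ in that range. By (8),

$$a_{\rho,\sigma}\,u_{\tau_0+\theta^2s}\,\Lambda=a_{L^2,L}\,u_s\,\Lambda_{\tau_0}.$$

Proposition 3.1 bounds the average of (26) by a constant times

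$$L^{-m}\rho^{-3}\sigma^{1/2}(\sigma\theta)^{1/2}=L^{1-m}\theta^{1/2}/n.\qquad∎$$

## 5. Squared norms of smooth functions of a sample mean

Let $\Gamma$ have the distribution $N(0,\Sigma_X)$. The following expansion is of a classical type (compare [19]) and is proved in the Appendix.

**Lemma 5.1.** *There is an odd polynomial $p_3$ of degree at most three, with bounded coefficients, such that*

$$E\phi(S)=E\big[\phi(R\Gamma)(1+R^{-1}p_3(\Gamma))\big]+O(1/n)$$

*whenever $\|\nabla^j\phi\|_\infty\lesssim n^{-j/40}$ for $0\le j\le40$.*

**Theorem 5.1.** *Let $5\le d\le m$, and let $X$ and $G$ satisfy the assumptions of Section 4.1. Then, for all $n\ge1$,*

$$\sup_t\big|P(n|G(\bar X)|^2\le t)-P(|A\Gamma|^2\le t)\big|\le C/n,$$

*where $C$ depends only on $m$, $K$ and $(K_j)$.*

**Proof.** We may take $n$ large. By Section 4.1, it suffices to compare $\Phi(S)$ with $\Phi_0=n|\Pi\Gamma|^2$. The characteristic function of $\Phi_0$ is $O((1+n|\tau|)^{-5/2})$, so its density is $O(1/n)$.

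*Step 1: smoothing.* Let $f$ be an even Schwartz probability density with $\hat f$ supported in $[-1,1]$, and put $F(u)=\int_u^\infty f$. Choose $a$ with $\int_{-a}^af\ge3/4$. The elementary smoothing inequality (see [19]) states that, for distribution functions $F_1,F_2$,

$$\|F_1-F_2\|_\infty\le2\|(F_1-F_2)*f\|_\infty+3a\|F_2'\|_\infty.$$

It is therefore enough to prove that, uniformly in $t$,

$$EF(\Phi(S)-t)-EF(\Phi_0-t)=O(1/n). \tag{27}$$

Let $\chi_1$ be a smooth even function, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $\theta=1,\frac12,\frac14,\dots$ define

$$\hat f_\theta(\tau)=\hat f(\tau)\chi_1(\tau/\theta),\qquad F^\theta(u)=\int_u^\infty f_\theta,\qquad h_\theta=F^\theta-F^{\theta/2}.$$

Then $F^1=F$, and the $j$th derivative of $F^\theta$ is $O_j(\theta^j)$ for $j\ge0$. The transform $\hat h_\theta$ is supported in $\theta/2\le|\tau|\le2\theta$ and is $O(1/\theta)$. Also $|h_\theta(u)|\lesssim_j(1+\theta|u|)^{-j}$ for every $j$. Choose a dyadic $\theta_0\asymp n^{-11/20}$, and write

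$$F=F^{\theta_0}+\sum_{\theta_0<\theta\le1}h_\theta. \tag{28}$$

*Step 2: low frequencies.* By (16), Lemma 5.1 applies to

$$\phi(x)=F^{\theta_0}(\Phi(x)-t)\,\chi(x/n^{21/40}).$$

By (18), the bound on $P(\mathcal E^c)$ and the Gaussian tail bound, the cutoff can be removed on both sides at a cost $O(1/n)$.

Put $\Theta_\varepsilon(z)=\Theta(\varepsilon z)/\varepsilon$ and $\Theta_0(z)=z$, so that $\Phi(Rz)=n|\Pi\Theta_{1/R}(z)|^2$. Let $\omega_\varepsilon$ be the density of the image under $\Theta_\varepsilon$ of the signed measure $(1+\varepsilon p_3)\,N(0,\Sigma_X)$. We have shown that

$$EF^{\theta_0}(\Phi(S)-t)=\int F^{\theta_0}(n|\Pi y|^2-t)\,\omega_{1/R}(y)\,dy+O(1/n).$$

Now $\Theta_\varepsilon^{-1}(y)=\int_0^1d_{s\varepsilon y}\Theta^{-1}(y)\,ds$, and this vector has norm at least $2|y|/3$. The change of variables formula shows that $\omega_\varepsilon(y)$ is smooth in $\varepsilon\in[-1,1]$, with $|\partial_\varepsilon^2\omega_\varepsilon(y)|\lesssim e^{-c|y|^2}$. Since $\omega_{-\varepsilon}(-y)=\omega_\varepsilon(y)$, the first derivative at $\varepsilon=0$ is odd in $y$ and contributes nothing to the integral. Hence

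$$EF^{\theta_0}(\Phi(S)-t)=EF^{\theta_0}(\Phi_0-t)+O(1/n). \tag{29}$$

*Step 3: high frequencies.* Fix $\theta_0<\theta\le1$ and use the notation (20). Note that $\theta\rho^2\gtrsim n^{9/20}$. Let

$$\mathcal S=\{x:|x|\le R\log^2n,\ \big||\Pi x|^2-t\big|\le2\rho^2\}.$$

If $|x|\le R\log^2n$ and $x\notin\mathcal S$, then (16) and $\rho^2\ge R^{4/3}$ give $|\Phi(x)-t|\ge\rho^2$. So $h_\theta(\Phi(x)-t)=O(n^{-2})$ at such points. Together with (18), this gives

$$E\big[|h_\theta(\Phi(S)-t)|;\ \mathcal E,\ S\notin\mathcal S\big]\lesssim n^{-2}. \tag{30}$$

Choose a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\zeta(y-l)=1$. For $v\in\rho\mathbb Z^m$, choose a unit vector $\mathbf n_v\in\mathbb R^d$ with $\Pi v=|\Pi v|\mathbf n_v$. The functions

$$w_{v,l}(x)=\zeta\Big(\frac{\mathbf n_v\cdot(x-v)}\sigma-l\Big)\prod_{j=1}^m\zeta\Big(\frac{x_j-v_j}\rho\Big)$$

form a partition of unity. Retain those whose support meets $\mathcal S$, and choose a point $c_{v,l}$ in the intersection. Each retained function is a plate function with center $c_{v,l}$ and normal $\mathbf n_v$. We claim that

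$$\sum e^{-|c_{v,l}|/R}\lesssim L^{m-1}. \tag{31}$$

For a given $v$, at most $O(\rho/\sigma)=O(L)$ values of $l$ occur. On the support of $w_{v,l}$,

$$|\Pi x|^2=|\Pi v|^2+2|\Pi v|\,\mathbf n_v\cdot(x-v)+O(\rho^2).$$

Since $\rho^2=R\sigma$, the number of retained values of $l$ is also $O(1+R/|\Pi v|)$.

Use $|c|\ge(|\Pi c|+|c-\Pi c|)/2$. Summation over the last $m-d$ coordinates of $v$ then contributes a factor $O(L^{m-d})$. For the remaining indices, let $C_1$ be a large constant.

- If $t\le C_1\rho^2$, only $O(1)$ values of $\Pi v$ occur. They contribute $O(L)$.
- If $t=r^2R^2>C_1\rho^2$, with $r>0$, then $|\Pi v|=rR+O(\rho)\asymp rR$ and $|\Pi c_{v,l}|\ge rR/2$. There are $O((rL)^{d-1})$ values of $\Pi v$. They contribute $O\big((rL)^{d-1}(1+1/r)e^{-r/4}\big)=O(L^{d-1})$.

This proves (31). Now write $h_\theta$ as a Fourier integral and apply Proposition 4.1 to each retained plate. By (30) and (31),

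$$\big|E[h_\theta(\Phi(S)-t);\mathcal E]\big|\lesssim\frac{\theta^{1/2}}n+(n\theta)^{-5/2}.$$

The sum over dyadic $\theta\in(\theta_0,1]$ is $O(n^{-1}+n^{-9/8})$. Since $F-F^{\theta_0}$ is bounded, removing the restriction to $\mathcal E$ from the whole sum costs $O(1/n)$. On the Gaussian side, $|Eh_\theta(\Phi_0-t)|\lesssim(n\theta)^{-5/2}$, and these terms sum to $O(n^{-9/8})$. Together with (28) and (29), this proves (27). ∎

**Remark 5.1.** For a fixed law and a fixed $G$, it suffices that $EX=0$, $E|X|^4<\infty$, $G$ is smooth near $0$, $G(0)=0$, and $A\Sigma_XA^T$ is nonsingular of order $d\ge5$. Indeed, after restriction to the linear span of the support of $X$, the assumptions of Section 4.1 hold with some $K$ and $(K_j)$.

## 6. Rate of convergence for extrinsic sample mean size-and-reflection-shapes

We return to the notation of Section 2, with $d$ given by (1). The norm $\|W\|$ is comparable to the squared centroid size of the $k$-ad.

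**Theorem 6.1.** *Let $d\ge5$, and let $Q$ be a nonfocal distribution on $SR\Sigma^k_{p,0}$ with $E\|W\|^4<\infty$.*

*(a) Let $\xi\sim N(0,\Sigma_E)$, and let $B$ be an $r\times d$ matrix with $r\ge5$ and $B\Sigma_EB^T$ nonsingular. Then*

$$\sup_t\big|P(n|B\xi_n|^2\le t)-P(|B\xi|^2\le t)\big|=O(1/n).$$

*(b) If $\Sigma_E$ is nonsingular, then*

$$\sup_t|P(T_n\le t)-P(\chi_d^2\le t)|=O(1/n).$$

*(c) If $\Sigma_E$ is nonsingular and $E\|W\|^8<\infty$, then*

$$\sup_t|P(\hat T_n\le t)-P(\chi_d^2\le t)|=O(1/n).$$

**Proof.** For (a), apply Remark 5.1 with $X=W-\mu$ and

$$G(x)=B\tan_\mu\big(P_\psi(\mu+x)-P_\psi(\mu)\big).$$

This function is smooth near $0$ by (5), and $A\Sigma_XA^T=B\Sigma_EB^T$. Part (b) is the case $B=\Sigma_E^{-1/2}$.

For (c), let $X$ be $(W,W\otimes W)$ minus its expectation, so that $E|X|^4<\infty$. Both $\bar W$ and $\hat\Sigma$ are polynomials in $\bar X$. Hence $\hat\Sigma_E^{-1/2}\hat\xi_n=G(\bar X)$ with $G$ smooth near $0$. Since $\hat\xi_n$ vanishes at $\bar X=0$, we have $G(0)=0$ and $d_0G(x_1,x_2)=\Sigma_E^{-1/2}A_\mu x_1$. Thus $A\Sigma_XA^T=I_d$, and Remark 5.1 applies again. ∎

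The constant in Theorem 5.1 does not depend on arithmetic properties of the law, so the theorem also applies to empirical distributions. Let $\hat T_n^*$ be the statistic (7) computed from a bootstrap resample, with $P_\psi(\mu)$ replaced by the embedded extrinsic mean of the original sample.

**Corollary 6.1.** *Under the assumptions of Theorem 6.1(c), almost surely*

$$\sup_t|P^*(\hat T_n^*\le t)-P(\hat T_n\le t)|=O(1/n).$$

*If moreover $E\|W\|^{16}<\infty$, and $t_n^*$ is the conditional $\gamma$-quantile of $\hat T_n^*$ for a fixed $0<\gamma<1$, then $P(\hat T_n\le t_n^*)=\gamma+O(1/n)$.*

**Proof.** Take $X$ as in the proof of (c), and work in the span of its support. For a small fixed $\varepsilon>0$, consider the event

$$|\bar X|\le\varepsilon,\qquad \Big\|\frac1n\sum_iX_iX_i^T-\Sigma_X\Big\|\le\varepsilon,\qquad \frac1n\sum_i|X_i|^4\le E|X|^4+1.$$

The vector $\hat\Sigma_E^{-1/2}\hat\xi_n$ is jointly smooth in the sample moments and the hypothesized mean. On this event, therefore, the centered empirical law and its function $G$ satisfy the assumptions of Section 4.1 with nonrandom constants. So the conditional distribution function of $\hat T_n^*$ is within $C/n$ of that of $\chi^2_d$.

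By the strong law, the event occurs almost surely for all large $n$. Together with Theorem 6.1(c), this proves the first claim.

Under the stronger moment assumption, Chebyshev's inequality shows that the event fails with probability $O(1/n)$. When it occurs, $t_n^*$ lies between the chi-square quantiles of orders $\gamma\pm C/n$. Theorem 6.1(c) gives the second claim. ∎

**Proposition 6.1.** *(a) For every $(p,k)$ with $d\ge5$, there is a finitely supported nonfocal $Q$ with nonsingular $\Sigma_E$ and $\limsup_n nD_n(Q)>0$.*

*(b) For $(p,k)=(2,3)$, there is a finitely supported nonfocal $Q$ with nonsingular $\Sigma_E$ and $nD_n(Q)\to\infty$.*

*(c) Theorem 5.1 is false for $d=4$.*

**Proof.** (a) Let $W_0=\operatorname{diag}(I_p,0)$. The closure of $\mathcal M$ contains $0$ and all matrices $vv^T$, so $\mathcal M$ affinely spans $S(k-1,\mathbb R)$. Choose a finite affinely spanning subset of $\mathcal M$ containing $W_0,2W_0,\dots,5W_0$. Let $Q$ give each of its points positive mass, with mass close to one at $W_0$.

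Then $Q$ is nonfocal and $\Sigma$ is nonsingular. The map $d_{W_0}P_\psi$ is the identity on the tangent space, which contains $W_0$. By continuity, $A_\mu$ is onto and $A_\mu W_0\ne0$. So $\Sigma_E$ is nonsingular, and $v=\Sigma_E^{-1/2}A_\mu W_0\ne0$.

For small $\varepsilon>0$ put

$$Q'=Q+\varepsilon\sum_{j=0}^4(-1)^j\binom4j\delta_{(j+1)W_0}.$$

This law has the same moments as $Q$ up to order three. Hence it has the same $\mu$, the same $\Sigma_E$ and the same statistic $T_n$. In the coordinates of Section 4.1, outside an event of exponentially small probability, $e^{-T_n}=\phi_n(S/R)$ with $\phi_n(z)=\exp(-\Phi(Rz)/n)$. By (16), the derivatives of $\phi_n$ are polynomially bounded uniformly in $n$, and converge locally uniformly to those of $\exp(-|\Pi z|^2)$.

Replace $Q$ by $Q'$ in one summand at a time. Each replacement contributes $\varepsilon$ times the expectation of a fourth difference of $\phi_n$, with step $1/R$ in the direction corresponding to $W_0$. The normalized mixed sums have bounded moments and converge in law to $\Gamma$, uniformly in the number of replacements. Consequently,

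$$n\big(E_{Q'}e^{-T_n}-E_Qe^{-T_n}\big)\longrightarrow\varepsilon\,\frac{d^4}{ds^4}\Big|_{s=0}3^{-d/2}e^{-s^2|v|^2/3}\ne0.$$

The difference of the two expectations is at most $D_n(Q)+D_n(Q')$ in absolute value. So one of the two laws has the required property.

(b) Let $W=I_2+\frac12\sum_{j=1}^3\epsilon_jE_j$, where the $E_j$ form an orthonormal basis of $S(2,\mathbb R)$ and the $\epsilon_j$ are independent random signs. This matrix is positive definite. We have $nT_n=|S_n|^2$, where $S_n$ is a sum of $n$ independent sign vectors in $\mathbb Z^3$.

Let $q$ be a product of distinct odd primes. Characteristic functions show that $S_n/\sqrt n$ and $S_n\bmod q$ converge jointly to independent limits, standard normal and uniform respectively. Modulo an odd prime $l$, the congruence $x^2+y^2+z^2\equiv-1$ has $l^2+l$ solutions. Hence

$$P\big(|S_n|^2\le n,\ |S_n|^2\equiv-1\bmod q\big)\longrightarrow\frac{P(\chi_3^2\le1)}q\prod_{l\mid q}\Big(1+\frac1l\Big).$$

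Suppose that $D_n(Q)\le C/n$ along a subsequence. Then every atom of $T_n$ has mass at most $2C/n$ along it, so the limit above is at most $2C/q$. This is impossible, because the product is unbounded as $q$ varies.

(c) Repeat the last argument with sign vectors in $\mathbb Z^4$ and $G(x)=x$. Use the residue $0$, which has $l^3+l^2-l$ representations as a sum of four squares modulo $l$. ∎

**Remark 6.1.** For $k>p\ge2$, the inequality $d\ge5$ fails only at $(p,k)=(2,3)$. In this range, therefore, the rate $O(1/n)$ holds for every nonfocal $Q$ with $E\|W\|^4<\infty$ and nonsingular $\Sigma_E$ if and only if the configurations are not planar triangles.

## 7. Applications

### 7.1. Other shape manifolds

The proofs of Theorem 6.1 and Corollary 6.1 use the embedding only through the smoothness of the projection near $\mu$. Three further embedded manifolds are considered in [1], with the following projections.

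- On the reflection-shape manifold $R\Sigma^k_{p,0}$, the projection of a positive semidefinite $x$ of trace one is $P_\psi(x)+p^{-1}(1-\operatorname{Tr}P_\psi(x))\mathcal P(x)$. Here $\mathcal P(x)$ is the spectral projector for the $p$ largest eigenvalues. This formula is due to A. Bhattacharya [20]; see [1, Theorem 5.2].
- On the planar shape manifold $\Sigma_2^k$, it is the leading eigenprojector of a Hermitian matrix.
- On the planar size-and-shape manifold $S\Sigma_2^k$, it is that projector multiplied by the leading eigenvalue [1, Section 5.1].

Each formula is smooth near the mean of a nonfocal distribution, by a contour integral as in (5). The three dimensions are $kp-\frac12p(p+1)-1$, $2k-4$ and $2k-3$, and the first two embeddings are bounded. This proves the following.

**Corollary 7.1.** *Let $Q$ be nonfocal with nonsingular extrinsic covariance, and let $d$ be the dimension of the manifold. The conclusions of Theorem 6.1 and Corollary 6.1 hold without moment assumptions on $R\Sigma^k_{p,0}$ for $k>p\ge3$, and on $\Sigma_2^k$ for $k\ge5$. They hold on $S\Sigma_2^k$ for $k\ge4$ under the moment assumptions stated in those results.*

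**Remark 7.1.** The glaucoma and Apert syndrome data of [1] lie on $SR\Sigma^4_{3,0}$ and $\Sigma_2^5$, both of dimension six. Under the assumptions above, one-sample Wald regions on these manifolds have coverage error $O(1/n)$ even when the landmarks are digitized. The constant has not been evaluated, so this is not a numerical guarantee at the sample sizes of those studies.

### 7.2. Hotelling's statistic and multinomial goodness of fit

**Corollary 7.2.** *(a) For i.i.d. observations in $\mathbb R^d$, $d\ge5$, with a finite eighth moment and nonsingular covariance, Hotelling's $T^2$ at the true mean is within $O(1/n)$ of $\chi_d^2$ in Kolmogorov distance.*

*(b) For a multinomial sample with $r\ge6$ fixed positive cell probabilities $q_j$ and observed proportions $\hat q_j$, the statistic $2n\sum_j\hat q_j\log(\hat q_j/q_j)$ is within $O(1/n)$ of $\chi^2_{r-1}$ in Kolmogorov distance. The same holds for each fixed member of the power divergence family.*

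**Proof.** For (a), repeat the proof of Theorem 6.1(c) with the identity in place of $P_\psi$. Using the divisor $n-1$ in the sample covariance multiplies the statistic by $1-1/n$. This changes the approximating distribution function by $O(1/n)$.

In (b), near $\hat q=q$ each statistic equals $nF(\hat q-q)$. Here $F$ is smooth near the origin of the hyperplane $\sum_jx_j=0$, and $F(x)=\sum_jx_j^2/q_j+O(|x|^3)$. By the Morse lemma, $F=|G|^2$ for a local diffeomorphism $G$ into $\mathbb R^{r-1}$ with $G(0)=0$. Remark 5.1 applies, and $|A\Gamma|^2$ has the limit law of Pearson's statistic, namely $\chi^2_{r-1}$. ∎

## Appendix

**Proof of Lemma 5.1.** Let $\gamma=N(0,\Sigma_X)$. Powers of measures denote convolution powers. Let $\nu'$ be $\nu$ conditioned on a ball of constant radius, large enough that $\nu\ge\nu'/2$ and that $\nu'$ has covariance at least $\Sigma_X/2$. Let $\nu''$ be $\nu'$ centered at its mean. On a ball of small constant radius about the origin,

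$$|\hat\nu''(\eta)|\le e^{-c|\eta|^2},\qquad |\nabla\hat\nu''(\eta)|\lesssim|\eta|,$$

and the higher derivatives of $\hat\nu''$ are bounded. Choose an even Schwartz function $\mathcal K$ whose transform is supported in that ball and equals one near the origin.

By the product rule, the functions $\hat{\mathcal K}(\eta/\sqrt l)\,\hat\nu''(\eta/\sqrt l)^l$, $l\ge1$, form a bounded set in the Schwartz space. Fourier inversion and rescaling give $\|\nabla^j(\mathcal K*\nu'^{\,l})\|_1\lesssim_j l^{-j/2}$. It follows that

$$\|\nabla^j(\mathcal K*\nu^i*\gamma^l)\|_1\lesssim n^{-j/2}\qquad(i+l\ge n/2,\ j\le6). \tag{32}$$

Indeed, if $l\ge n/4$, differentiate the Gaussian factor. Otherwise $i\ge n/4$. In that case write $\nu$ as an equal mixture of $\nu'$ and another probability measure, and expand $\nu^i$ binomially. The terms with fewer than $n/10$ factors $\nu'$ have exponentially small total weight.

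Put $\mathcal D=-\frac16E(X\cdot\nabla)^3$. The measures $\nu$ and $\gamma$ have the same first two moments, so Taylor's formula gives, for smooth $g$,

$$\|(\nu-\gamma)*g-\mathcal Dg\|_1\lesssim\|\nabla^4g\|_1,\qquad \|(\nu-\gamma)*g\|_1\lesssim\|\nabla^3g\|_1,\qquad \|\gamma*g-g\|_1\lesssim\|\nabla^2g\|_1.$$

Let $g_i=\mathcal K*\nu^i*\gamma^{n-1-i}$. By the first inequality and (32),

$$\mathcal K*(\nu^n-\gamma^n)=\sum_{i=0}^{n-1}(\nu-\gamma)*g_i=\sum_{i=0}^{n-1}\mathcal Dg_i+O_{L^1}(1/n).$$

In $\mathcal Dg_i$, replace the factors $\nu$ by $\gamma$ one at a time, and then add one more factor $\gamma$. The other two inequalities and (32) give

$$\|\mathcal D(g_i-\mathcal K*\gamma^n)\|_1\lesssim n\cdot n^{-3}+n^{-5/2}\lesssim n^{-2}.$$

Thus the signed measure $\omega=\nu^n-\gamma^n-n\mathcal D\gamma^n$ satisfies $\|\mathcal K*\omega\|_1\lesssim1/n$. Its total variation is bounded.

The kernel $\mathcal K$ has integral one, and all its moments of positive order vanish. Hence $\|\phi-\phi*\mathcal K\|_\infty\lesssim\|\nabla^{40}\phi\|_\infty\lesssim1/n$. Therefore $\int\phi\,d\omega=O(1/n)$. Finally, in the variable $z=x/R$, the measure $\gamma^n+n\mathcal D\gamma^n$ equals $(1+R^{-1}p_3(z))\,\gamma(dz)$. Here $p_3$ is the density of $\mathcal D\gamma$ with respect to $\gamma$, an odd polynomial of degree at most three. ∎
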